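# Characterizing Apprenticeship Learning across Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Walsh, Subramanian, Littman and Diuk showed that an agent needs only polynomially many valid traces from a teacher if the dynamics admit a mistake-bounded predictor (MBP). We replace this condition by a strictly weaker one, which is also necessary when the task may change between episodes: one-step expectations must have polynomial sequential fat-shattering dimension. The new condition covers Stochastic STRIPS with unknown, unrestricted effects, where every MBP makes exponentially many mistakes. For a finite class $\mathcal M$, we give an agent whose total shortfall over all traces is at most $10\ln(|\mathcal M|/\delta)$, for every teacher and horizon. The worst-case number of valid traces is of order $\ln|\mathcal M|/\epsilon$ if the teacher never demonstrates a worse policy, and $\ln|\mathcal M|/\epsilon^2$ in general.

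## 1. Introduction

A pupil can catch up with a teacher long before learning to predict everything that happens around them. The general theory of learning from traces, however, rests on prediction. Walsh et al. (2010), extending Abbeel & Ng (2005), proved that few corrections are needed if transitions and rewards can be predicted with few mistakes. Their theorem has no converse and gives no explicit rate.

Later reductions to online learning (Ross & Bagnell, 2012; Vemula et al., 2023) give rates when the start distribution is fixed. For stochastic models, their error after $n$ rounds is of order $n^{-1/2}$, with a factor polynomial in the horizon.

We improve both the condition and the rate. Theorems 1 and 2 identify a dimension that determines, up to polynomial factors, how many valid traces a class requires over all tasks. Theorem 3 shows that an agent with a finite class can match any teacher at rate $\ln|\mathcal M|/n$, with no dependence on the horizon. The faster rates come from a deliberate bias: the agent overrates the teacher's experience and underrates its own. Our results count traces, and we make no claim about running time.

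## 2. Terminology

We first fix the protocol and then compare two measures of the difficulty of a model class.

### 2.1. Models and Tasks

Let $S$ and $A$ be finite sets of states and actions, with $|A|\ge2$, and let $X=S\times A$. An *outcome* consists of a reward and a next state, and lies in a finite set $Y$. One step therefore takes $b=\log_2(|X||Y|)$ bits to record. A *model* $M$ assigns to each $x\in X$ a distribution $M(\cdot\mid x)$ on $Y$. The agent knows a class $\mathcal M$, possibly infinite, that contains the true model $M^*$.

A trajectory has the form $\tau=(s_1,a_1,y_1,\dots,a_H,y_H)$. A *task* is a function $u$ from trajectories to $[0,1]$. Policies may depend on the trajectory so far. For the current start state and task, $V_M^\pi$ is the expectation of $u(\tau)$ under $\pi$ and $M$.

The discounted setting of Walsh et al. corresponds to the single task $u=(1-\gamma)\sum_h\gamma^{h-1}r_h$, with rewards scaled to $[0,1]$. Truncating at $H$ changes a difference of values by at most $\gamma^H$.

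### 2.2. Learning from Traces

**Algorithm 1: One episode of the protocol**

1. The environment announces a start state and a task. These may depend on $M^*$ and on the past.
2. The agent chooses a deterministic policy $\pi_A$, possibly at random, and runs it.
3. The teacher, knowing $M^*$ and everything so far, may choose a policy $\pi_T$. If so, the agent is shown a *trace*: a fresh run of $\pi_T$ from the same start state.

Throughout, $\epsilon,\delta\in(0,1/2]$.

**Definition 1.** *The **advantage** of a trace is $\Delta=V_{M^*}^{\pi_T}-V_{M^*}^{\pi_A}$. The trace is **valid** if $\Delta>\epsilon$. A teacher is **strict** if it gives only valid traces, and makes its choices knowing $\pi_A$ but before seeing the agent's run.*

For example, a teacher with a fixed policy who intervenes exactly when the trace would be valid is strict.

**Definition 2.** *A family of classes $\mathcal M_n$ with $b\le\mathrm{poly}(n)$ is **PAC-MDP-Trace learnable for all tasks** if some agent, in every environment and with probability at least $1-\delta$, receives at most $\mathrm{poly}(n,H,1/\epsilon,1/\delta)$ valid traces in its lifetime.*

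### 2.3. Measures of a Model Class

An MBP maintains a predicted distribution for every input. It is trained on adaptively chosen inputs $x$, each with a fresh sample from $M^*(\cdot\mid x)$. A training round is a *mistake* if the prediction at $x$ is more than $\epsilon$ from the truth in total variation. With probability $1-\delta$, the number of mistakes must be polynomial.

Our measure concerns one expectation at a time. A *query* is a pair $q=(x,f)$ with $f:Y\to[0,1]$. Its value is $M(q)=\sum_yM(y\mid x)f(y)$.

**Definition 3.** *Consider a complete binary tree whose internal nodes are labeled by pairs $(q,\theta)$, with $\theta\in[0,1]$. A class **$\alpha$-shatters** the tree if, for every root-to-leaf path, some model in the class has $M(q)\ge\theta+\alpha$ at each right turn and $M(q)\le\theta-\alpha$ at each left turn. The **wager dimension** $d_\alpha(\mathcal M)$ is the supremum of the depths of such trees. We set $d_\alpha(\emptyset)=-1$.*

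This is the sequential fat-shattering dimension (Rakhlin et al., 2015) of the maps $q\mapsto M(q)$. Distinct paths need distinct models, so $d_\alpha(\mathcal M)\le\log_2|\mathcal M|$. A standard argument shows that the dimension stays small under mixing.

**Proposition 1.** *If every model in $\mathcal M$ is a convex combination of models from a finite class $\mathcal M_0$, then $d_\alpha(\mathcal M)\le2\alpha^{-2}\ln|\mathcal M_0|$.*

*Proof.* Follow a uniformly random path in a shattered tree of depth $D$, with turns $\xi_j=\pm1$. On every path, some model has $\sum_j\xi_j(M(q_j)-\theta_j)\ge D\alpha$. By linearity, so does some member of $\mathcal M_0$. For a fixed member, Azuma's inequality bounds the probability of this event by $e^{-D\alpha^2/2}$. Hence $1\le|\mathcal M_0|e^{-D\alpha^2/2}$. □

Every model is a mixture of deterministic ones, so $d_\alpha$ is always finite.

## 3. Efficiency Results

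We prove sufficiency, then necessity, and then sharper bounds for finite classes. We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at 1 ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.

### 3.1. Wager-Agent and a Sufficient Condition

Set
$$\alpha=\frac{\epsilon}{24H},\qquad \beta=3\alpha,\qquad d=d_\alpha(\mathcal M),\qquad \Lambda=\ln\frac4\delta .$$
The agent plans with a forecaster of query values, which we construct first.

**Opinions.** For a nonempty set $\mathcal V\subseteq\mathcal M$, define its *opinion* on $q$ by
$$g(\mathcal V,q)=\sup\big\{\theta\in[0,1]:\ d_\alpha(\{M\in\mathcal V:M(q)\ge\theta\})=d_\alpha(\mathcal V)\big\},$$
and put $g(\emptyset,q)=0$. Writing $g$ for this number, the two *corrections* of $\mathcal V$ are
$$\mathcal V^+=\{M\in\mathcal V:M(q)\ge g+\beta\},\qquad \mathcal V^-=\{M\in\mathcal V:M(q)\le g-\beta\}.$$

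Each correction of a nonempty set lowers its dimension. For $\mathcal V^+$, this follows from the definition of $g$. For $\mathcal V^-$, note that $\{M\in\mathcal V:M(q)\ge g-\alpha\}$ has dimension $d_\alpha(\mathcal V)$. If $\mathcal V^-$ did too, we could join their trees under the root $(q,g-2\alpha)$ and exceed $d_\alpha(\mathcal V)$.

**Experts.** A *script* is a finite string $c$ over $\{+,-\}$. For a parameter $\rho\in(0,1/2]$, give it probability $p(c)=(1-\rho)(\rho/2)^{|c|}$. These probabilities sum to 1.

After $t$ training rounds, an *expert* $e$ is a sequence of $t$ scripts, with a set $\mathcal V_e$ and a weight $w(e)$. Initially there is one expert, with set $\mathcal M$ and weight 1. Given a query $q$, the extension $ec$ applies the corrections in $c$ to $\mathcal V_e$, recomputing the opinion after each. Call the resulting set $\mathcal V_{ec}$ and its opinion $g_{ec}$.

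**Forecasts.** Let $\phi(v)=\operatorname{sign}(v)\max(|v|-\beta,0)$. The forecast $\mu(q)$ is the least $\mu\in[0,1]$ with
$$\sum_{e,c}w(e)p(c)\,\phi(g_{ec}-\mu)=0.\tag{1}$$
A root exists because the sum is continuous, nonnegative at 0 and nonpositive at 1. Forecasting does not change the experts.

**Training.** A training round consists of a query $q=(x,f)$, an outcome $y$ and a *shift* $\sigma\in\{-1,0,1\}$. The extensions become the new experts, with weights
$$w(ec)=w(e)p(c)\Big[1+\tfrac1{16}\,\phi\big(g_{ec}-\mu(q)\big)\big(f(y)+\sigma-\mu(q)\big)\Big].$$
These weights are positive, and by (1) they sum to 1.

**Planning.** The agent will declare some pairs $x$ *known*. For a query at a known pair, let $\hat\mu(q)$ be the mean of $f$ over the outcomes stored there. For other queries, let $\hat\mu(q)=\mu(q)$. Put $\hat V=u$ on complete trajectories. For a partial trajectory $\kappa$ ending in state $s$, define by backward induction
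$$q(\kappa,a)=\big((s,a),\ y\mapsto\hat V(\kappa,a,y)\big),\qquad \hat V(\kappa)=\max_a\hat\mu(q(\kappa,a)).$$
In every episode, $\pi_A$ takes a maximizing action. Step $h$ of any trajectory, including the teacher's, has an associated query $q_h=q(\kappa_h,a_h)$.

**Algorithm 2: Wager-Agent**

Let $N_0=\frac{144H}{\epsilon}\big(d\ln\frac{512H}\epsilon+\Lambda\big)$ and $m=\lceil(|Y|+\ln|X|+\Lambda)/\beta^2\rceil$.

*Phase 1, until more than $N_0$ traces have arrived.* Use $\rho=\epsilon/(256H)$. No pair is known.

- When a trace arrives, select uniformly one of the $2H$ steps in the agent's run and the trace.
- Train on that step's query and outcome. Use $\sigma=1$ for a teacher's step and $\sigma=-1$ for the agent's own.

*Phase 2, thereafter.* Start a new forecaster with $\rho=1/(m|X|)$.

- After every episode, select uniformly one of the $2H$ positions. The teacher's positions are empty if no trace was given.
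- If the position holds a step whose pair is not known, train on it with $\sigma=0$ and store its outcome.
- Declare a pair known once it has $m$ stored outcomes.

**Theorem 1.** *With probability at least $1-\delta$, the number of valid traces received by Wager-Agent is*

*(a) $O\Big(\dfrac{(d+1)H^2}{\epsilon^2}\big(b+\ln\frac H{\epsilon\delta}\big)\Big)$ for every teacher;*

*(b) at most $N_0=O\Big(\dfrac H\epsilon\big(d\ln\frac H\epsilon+\ln\frac1\delta\big)\Big)$ for every strict teacher.*

The analysis follows the *truthful* expert. On each query, this expert corrects toward $M^*$ for as long as its opinion differs from $M^*(q)$ by at least $\beta$. Its set always contains $M^*$, so its scripts have total length at most $d$.

For the current forecaster and any query $q$, let $g^*$ be the opinion of the truthful extension, and put $\psi(q)=\phi(g^*-\mu(q))$. Since $|g^*-M^*(q)|<\beta$,
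$$|\psi(q)|\le1,\qquad \big|\psi(q)-(M^*(q)-\mu(q))\big|\le2\beta,\qquad \psi(q)\big(M^*(q)-\mu(q)\big)\ge\psi(q)^2.\tag{2}$$
At known pairs, define $\psi(q)=0$ instead.

Two lemmas drive the proof. The first shows that a valid trace forces $\psi$ to be large somewhere. The second limits how much $\psi$ can accumulate.

**Lemma 1.** *Suppose the empirical distribution at every known pair is within $\beta$ of the truth in total variation. Then*
$$\Delta\le\mathbb E^{\pi_T}\sum_h\psi(q_h)-\mathbb E^{\pi_A}\sum_h\psi(q_h)+\frac\epsilon2 .$$

*Proof.* Given $\kappa_h$ and $a_h$, the expectation of $\hat V(\kappa_{h+1})$ is $M^*(q_h)$. Telescoping gives, for any policy $\pi$,
$$V_{M^*}^\pi-\hat V(s_1)=\mathbb E^\pi\sum_h\big(M^*(q_h)-\hat V(\kappa_h)\big)\le\mathbb E^\pi\sum_h\big(M^*(q_h)-\hat\mu(q_h)\big),$$
with equality for $\pi_A$. Subtract the equality for $\pi_A$ from the inequality for $\pi_T$. Replacing each of the $2H$ terms by $\psi(q_h)$ costs at most $4H\beta=\epsilon/2$ in total. □

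**Lemma 2.** *Suppose each training outcome has law $M^*(\cdot\mid x)$ given the past, the query and the shift. Let $\psi_i$ be the value of $\psi$ at the $i$th training query, before the update. With probability at least $1-\delta/4$, for all $t$,*
$$\sum_{i\le t}\Big(\sigma_i\psi_i+\tfrac12\psi_i^2\Big)\le16\Big(d\ln\frac2\rho+2\rho t+\Lambda\Big).$$

*Proof.* Let $1+U_i$ be the bracketed factor in the truthful expert's $i$th update. Then $|U_i|\le|\psi_i|/8$. By (2), the conditional mean of $U_i$ is at least $(\sigma_i\psi_i+\psi_i^2)/16$. Since $(1+U)^{-1}\le1-U+2U^2$ for $U\ge-1/2$,
$$\mathbb E\big[(1+U_i)^{-1}\mid\text{past, query, shift}\big]\le\exp\Big(-\tfrac1{16}\big(\sigma_i\psi_i+\tfrac12\psi_i^2\big)\Big).$$
By Ville's inequality, with probability at least $1-\delta/4$, for all $t$,
$$\tfrac1{16}\sum_{i\le t}\big(\sigma_i\psi_i+\tfrac12\psi_i^2\big)\le\Lambda+\sum_{i\le t}\ln(1+U_i).$$
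The truthful expert's weight is at most 1 and at least $(1-\rho)^t(\rho/2)^d\prod_i(1+U_i)$. So the last sum is at most $2\rho t+d\ln(2/\rho)$. □

*Proof of Theorem 1(b).* The selected position is independent of the episode, so we may regard it as drawn secretly in advance. A strict teacher decides before the agent's run. The decision to train on a step therefore does not depend on its outcome, and Lemma 2 applies in Phase 1.

Put $v_i=\sigma_i\psi_i$, so that $v_i^2=\psi_i^2$. Condition on the past and on the teacher's choice, but not on the selected position. Since $\Delta>\epsilon$, Lemma 1 gives $\mathbb E v_i\ge\epsilon/(4H)$.

For $|v|\le1$ we have $e^{-(v+v^2/2)/2}\le1-v/2$. The conditional mean of $e^{-(v_i+v_i^2/2)/2}$ is thus at most $e^{-\epsilon/(8H)}$. By Ville's inequality and Lemma 2, with probability at least $1-\delta/2$, the number $t$ of traces in Phase 1 always satisfies
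$$\frac{t\epsilon}{4H}\le\sum_{i\le t}\big(v_i+\tfrac12v_i^2\big)+2\Lambda\le16d\ln\frac2\rho+32\rho t+18\Lambda .$$
As $32\rho=\epsilon/(8H)$, this gives $t\le N_0$. Phase 2 never begins. □

*Proof of Theorem 1(a).* Phase 1 contributes at most $N_0+1$ traces. In Phase 2, the agent's own steps are used regardless of the teacher's decision, and traces are fresh runs. So training outcomes again have the correct conditional law.

Apply the Azuma–Hoeffding inequality to each pair and each subset of $Y$. The hypothesis of Lemma 1 fails with probability at most $|X|2^{|Y|}e^{-2m\beta^2}\le\delta/4$.

There are at most $m|X|=1/\rho$ training rounds. By Lemma 2, except with probability $\delta/4$,
$$\sum_i\psi_i^2\le Q:=32\big(d\ln(2m|X|)+2+\Lambda\big).$$

For each episode, let $\Psi_A=\frac1H\mathbb E^{\pi_A}\sum_h\psi(q_h)^2$. Define $\Psi_T$ in the same way, with $\Psi_T=0$ if there is no trace. The agent's run contributes a term in $[0,1]$ to $\sum_i\psi_i^2$, with mean $\Psi_A/2$ given everything up to the choice of $\pi_A$. The trace contributes a term with mean $\Psi_T/2$ given everything up to the teacher's choice.

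Any random variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Applying Ville's inequality to the two sequences of terms separately gives, except with probability $\delta/2$,
$$\sum_{\text{episodes}}(\Psi_A+\Psi_T)\le4Q+8\Lambda .$$

For a valid trace, Lemma 1 and Cauchy–Schwarz give $\epsilon/2<H(\sqrt{\Psi_A}+\sqrt{\Psi_T})$. Hence $\Psi_A+\Psi_T>\epsilon^2/(8H^2)$, and Phase 2 has at most $8H^2(4Q+8\Lambda)/\epsilon^2$ valid traces. Finally, $\ln(2m|X|)=O(b+\ln\frac H{\epsilon\delta})$. □

### 3.2. The Condition Is Necessary

A label $(q,\theta)$ with $q=((s,a),f)$ defines an episode that we call a *wager*. It starts at $s$. The agent *accepts* by playing $a$ first, and is then paid $f(y_1)$. Any other first action *declines* and pays $\theta$.

**Theorem 2.** *Let the teacher act optimally and intervene exactly when its trace would be valid. Suppose that, for every $M^*\in\mathcal M$ and every adaptive sequence of wagers, an agent receives at most $N$ valid traces with probability at least $1/2$. Then*
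$$d_{2\epsilon}(\mathcal M)=O\big((N+1)(Hb+\log(N+2))\big).$$

*Proof.* Take a $2\epsilon$-shattered tree of depth $D\ge1$, and choose a witness $M_\xi$ for each path $\xi$. We show that every path has a short description.

A *transcript* lists the nodes posed so far and the trajectories that the agent has seen. Given a transcript and the next node, the agent's probability of accepting does not depend on the true model. Mark every node with the agent's likelier answer, reading acceptance as a right turn and breaking ties by a fixed rule. Following the marks from the root gives a path, which we call the transcript's *guess*.

When $M^*=M_\xi$, let the environment stop if the guess equals $\xi$. Otherwise it poses the first node at which the guess departs from $\xi$. At that node the marked answer is worse by at least $2\epsilon$. So each episode produces a valid trace with conditional probability at least $1/2$.

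Let $K=8(N+1)$. The probability of playing $K$ episodes with at most $N$ valid traces is at most
$$\Pr[\mathrm{Bin}(K,1/2)\le K/8]\le e^{-9K/32}<1/2.$$
With positive probability, then, the environment stops in fewer than $K$ episodes. Thus every $\xi$ is the guess of such a short transcript.

Each posed node lies on the preceding guess, so it is determined by its depth. An episode of the transcript therefore has at most $R=D\,2^{2Hb+1}$ possibilities. It follows that $2^D\le R^K$, that is, $D\le K(2Hb+1+\log_2D)$. Solving for $D$ gives the claim. □

Together, Theorems 1 and 2 give the characterization.

**Corollary 1.** *For a family $\mathcal M_n$ with $b\le\mathrm{poly}(n)$, the following are equivalent:*

1. *It is PAC-MDP-Trace learnable for all tasks with arbitrary teachers.*
2. *It is PAC-MDP-Trace learnable for all tasks with strict teachers.*
3. *$d_\alpha(\mathcal M_n)\le\mathrm{poly}(n,1/\alpha)$.*

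Some freedom in the task is essential for the converse, since a constant task makes every class trivial. We next check that the new condition contains the old one.

**Corollary 2.** *If $\mathcal M$ has an MBP that makes at most $B$ mistakes at accuracy $\epsilon$ with probability at least $1/2$, then $d_{2\epsilon}(\mathcal M)=O((B+1)(b+\log(B+2)))$.*

*Proof.* Take $H=1$, and accept a wager when the predicted mean of $f$ is at least $\theta$. If a valid trace arrives, the prediction was wrong by more than $\epsilon$. Also, either the agent or the teacher accepted, which supplies a fresh outcome at $(s,a)$. Train the MBP only on these outcomes. Every valid trace is then an MBP mistake, so Theorem 2 applies with $N=B$. □

Walsh et al. use separate predictors for the next state and the mean reward. To cover that form, round each reward randomly to a bit with the same mean, which preserves discounted values. If reward and next state are independent given $(s,a)$, the two predictors together predict the rounded outcome. They may still train on unrounded rewards, provided those bits are counted in $b$, because Theorem 2 uses only the length of what the agent sees.

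### 3.3. Horizon-Free Bounds for Finite Classes

For a finite class, the agent can weight whole models. Given weights $w$, write $\bar V^\pi=\sum_Mw(M)V_M^\pi$. For a trajectory $\tau$, define
$$\ell_\tau(M)=\frac{\prod_hM(y_h\mid s_h,a_h)}{\sum_{M'}w(M')\prod_hM'(y_h\mid s_h,a_h)}.$$
This ratio can be computed without knowing the policy that produced $\tau$.

**Algorithm 3: Mixture-Agent**

Start with uniform weights. In each episode:

1. Run a deterministic policy $\pi_A$ that maximizes $\bar V^\pi$. Let $z$ be the payoff obtained, and put $G(M)=V_M^{\pi_A}-\bar V^{\pi_A}$.
2. Let $I=1$ if a trace $\tau$ arrives, and $I=0$ otherwise. Set
$$F_A(M)=1+\tfrac15G(M)\big(z-\bar V^{\pi_A}-I\big),\qquad F_T(M)=1+\tfrac15u(\tau)\big(\ell_\tau(M)-1\big),$$
with $F_T=1$ if $I=0$.
3. Multiply $w(M)$ by $F(M)=\big(F_A(M)+F_T(M)\big)/2$.

Both factors are positive and have $w$-average 1, so the weights remain a distribution. The factor $F_T$ is a partial Bayes update whose step size is proportional to the teacher's payoff.

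**Theorem 3.** *Let $\mathcal M$ be finite and let the teacher be arbitrary.*

*(a) With probability at least $1-\delta$, Mixture-Agent satisfies, at all times,*
$$\sum_{\text{traces so far}}\Delta\le10\ln\frac{|\mathcal M|}\delta .$$
*In particular, if no trace has negative advantage, at most $10\epsilon^{-1}\ln(|\mathcal M|/\delta)$ traces are valid.*

*(b) A variant of the agent receives at most $8\epsilon^{-2}\ln(|\mathcal M|/\delta)$ valid traces with probability at least $1-\delta$.*

The count in (a) covers every strict teacher. It also covers an optimal teacher with any rule for intervening. Part (b) is a routine likelihood argument, included for comparison. The key to (a) is that the update gains in proportion to the error in value, rather than to its square.

**Lemma 3.** *Let $P$ and $\bar P$ be distributions on a finite set, with $\bar P>0$, and let $\lambda$ be a function into $[0,1)$. Then*
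$$\mathbb E_P\frac1{1+\lambda(P/\bar P-1)}\le1-\big(\mathbb E_P\lambda-\mathbb E_{\bar P}\lambda\big).$$

*Proof.* One minus the left side equals
$$\sum\lambda\,(P-\bar P)\,\frac{P}{(1-\lambda)\bar P+\lambda P}.$$
The fraction is at least 1 where $P\ge\bar P$, and at most 1 elsewhere. Each term is therefore at least $\lambda(P-\bar P)$. □

*Proof of Theorem 3.* Evaluate $G$ and all update factors at $M^*$. When there is a trace, put $G_T=V_{M^*}^{\pi_T}-\bar V^{\pi_T}$. Since $\bar V^{\pi_A}\ge\bar V^{\pi_T}$,
$$\Delta\le G_T-G.\tag{3}$$

(a) Let $P$ be the true law of the trace, and $\bar P$ its law under a model drawn from $w$. The policy factors cancel, so $\ell_\tau(M^*)=P(\tau)/\bar P(\tau)$. Apply Lemma 3 on the support of $\bar P$, with $\lambda=u/5$, and then Jensen's inequality. Given everything up to the teacher's choice,
$$\mathbb E\big[F_T^{-1/2}e^{IG_T/10}\big]\le1.\tag{4}$$

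Next, $U=F_A-1$ satisfies $|U|\le2|G|/5$, so $\ln(1+U)\ge U-U^2$. Hence
$$F_A^{-1/2}e^{-IG/10}\le\exp\Big(-\tfrac1{10}G(z-\bar V^{\pi_A})+\tfrac2{25}G^2\Big).$$
The right side does not involve $I$, so it does not matter that the teacher has seen $z$. We have $z\in[0,1]$ and $\mathbb Ez-\bar V^{\pi_A}=G$. By Hoeffding's lemma, given everything up to the choice of $\pi_A$,
$$\mathbb E\big[F_A^{-1/2}e^{-IG/10}\big]\le\exp\Big(G^2\big(-\tfrac1{10}+\tfrac1{800}+\tfrac2{25}\big)\Big)\le1.\tag{5}$$

Since $F\ge\sqrt{F_AF_T}$, (3)–(5) show that the product over episodes of $F^{-1}e^{I\Delta/10}$ is a supermartingale. Also $\prod F\le|\mathcal M|$, because $w(M^*)\le1$. Ville's inequality proves (a).

(b) Use instead $F=(\ell_A+\ell_T)/2$, where $\ell_A$ and $\ell_T$ are the ratios for the agent's run and the trace, and $\ell_T=1$ if there is no trace. For either trajectory,
$$\mathbb E\,\ell^{-1/4}\le\Big(\sum\sqrt{P\bar P}\Big)^{1/2}\le\big(1-\mathrm{TV}(P,\bar P)^2\big)^{1/4}.$$
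The two total variation distances are at least $|G|$ and $|G_T|$ respectively. So the product of $F^{-1/2}e^{(G^2+IG_T^2)/4}$ is a supermartingale. With probability at least $1-\delta$, it follows that $\sum(G^2+IG_T^2)\le4\ln(|\mathcal M|/\delta)$. By (3), each valid trace contributes more than $\epsilon^2/2$ to this sum. □

Suppose the teacher demonstrates in each of $n$ episodes. By (a), the agent's average value is then at least the teacher's minus $10\ln(|\mathcal M|/\delta)/n$, however suboptimal the teacher may be.

## 4. Example Domain Classes

The first example separates our condition from MBP learnability. The other two give lower bounds, using one fixed task and a teacher with one fixed deterministic policy.

### 4.1. Stochastic STRIPS with Unknown Effects

Consider $k$ operators, each with at most $n$ atoms in its scope, and known rewards. Each operator has an unknown conjunctive precondition and an unknown distribution over *all* pairs of add and delete lists. If the precondition fails, the state is unchanged. For comparison, Proposition 3 of Walsh et al. needs a failure signal and a given list of effects, and its bound is polynomial in the length of that list.

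**Proposition 2.** *This class has $d_\alpha\le5kn/\alpha^2$, so it is PAC-MDP-Trace learnable for all tasks. For $n\ge2$, every MBP for it with $\epsilon=1/8$ and $\delta=1/16$ has mistake bound at least $2^n/64$.*

*Proof.* There are at most $(3^n4^n)^k$ deterministic domains. Every model is a mixture of these, obtained by drawing one effect for each operator. Proposition 1 gives the dimension bound. The parameter $b$ is polynomial in the size of the ground domain.

For the lower bound, apply one operator repeatedly to the all-false state on $n$ atoms. Split the $J=2^n$ next states into pairs, choose one state from each pair at random, and let the next state be uniform over those chosen.

In each of the first $J/4$ rounds, at least $J/4$ pairs are unseen. Each unseen pair contributes at least $2/J$ to the expected $L_1$ error. The expected total variation error is thus at least $1/4$, so a mistake has probability at least $1/8$. A mistake bound $B$ must therefore satisfy $B+\frac1{16}\cdot\frac J4\ge\frac J{32}$. □

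### 4.2. Rarely Asked Questions

**Proposition 3.** *Let $\epsilon\le1/8$ and $n\ge16\ln(1/\epsilon)$. There is a class of $2^n$ models with $H=2$ such that every agent, in some model, receives at least $K=\lfloor n/(512\epsilon)\rfloor$ valid traces from a strict optimal teacher with probability at least $3/4$.*

*Proof.* Models are indexed by $v\in\{0,1\}^n$. Under either action, the start state leads to each of $n$ question states with probability $8\epsilon/n$. Otherwise it leads to a state with no reward. At question $i$, action $v_i$ pays 1 and the other action pays 0. A policy amounts to a guess of $v$. A trace is valid exactly when the guess has more than $n/8$ errors, and the teacher intervenes exactly then.

Draw $v$ uniformly, and consider a modified process in which each of the first $K$ episodes has a trace. The two processes agree until the first guess with at most $n/8$ errors.

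In the modified process, the expected number of visits to questions is at most $16\epsilon K\le n/32$. So more than $n/4$ questions are visited with probability at most $1/8$. While at most $n/4$ have been visited, the remaining bits are uniform and independent of the guess. By Hoeffding's inequality, the guess then has at most $n/8$ errors with probability at most $e^{-n/8}$. Our assumption on $n$ gives $Ke^{-n/8}\le1/8$, and a union bound finishes the proof. □

For constant $\delta$, the count in Theorem 3(a) is therefore optimal up to a constant factor in this range. Since $d\le n$, Theorem 1(b) is optimal at $H=2$ up to a factor $\ln(1/\epsilon)$.

### 4.3. Noisy Exceptions

**Proposition 4.** *Let $n,K\ge1$, and let $\epsilon$ be below a suitable absolute constant. There is a class with $H=1$, $|\mathcal M|=(K+1)^n$, $b=O(\log(nK/\epsilon))$ and $d_\alpha\le n$ for all $\alpha$, with the following property. Every agent, for some model and teacher, receives $\Omega(n\ln(2K)/\epsilon^2)$ valid traces with probability at least $1/100$.*

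*Proof.* Let $J=\lfloor\ln(2K)/(64\epsilon^2)\rfloor$. The start states are the triples $(i,g,j)\in[n]\times[K]\times[J]$, each presented once in a fixed order. Models are indexed by $v\in\{0,\dots,K\}^n$. At $(i,g,j)$, the better action is 1 if $v_i=g$, and 0 otherwise. The better and worse actions have Bernoulli rewards with means $\frac12+\epsilon$ and $\frac12-\epsilon$, and both end the episode.

Each node of a shattered tree must separate $v_i=g$ from $v_i\ne g$, for some $i$ and $g$. On the path that always takes the side $v_i=g$, no index $i$ can recur. Hence $d_\alpha\le n$.

Draw the $v_i$ independently, each equal to 0 with probability $1/2$ and otherwise uniform on $[K]$. Draw the teacher's action at every start state by an independent fair coin, and let the teacher always give a trace.

Fix a start state $(i,g,j)$. Let $p_g$ and $p_0$ be the probabilities that the agent plays 1 there, given $v_i=g$ and $v_i=0$ respectively. These hypotheses differ on at most $2J$ observed rewards, each with KL divergence at most $16\epsilon^2$. By the chain rule and data processing,
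$$p_g\ln(1/p_0)-\ln2\le32J\epsilon^2\le\tfrac12\ln(2K).$$
So either $p_g<1/2$ or $p_0\ge1/(8K)$. In both cases the agent errs with probability at least $\frac{p_0}2+\frac{1-p_g}{2K}\ge\frac1{16K}$. Every agent therefore makes at least $nJ/16$ errors in expectation.

Apply this bound to a truncated copy of the agent, which switches permanently to action 0 after playing action 1 a total of $2nJ$ times. The copy makes at most $3nJ$ errors, so it makes at least $nJ/32$ with probability at least $1/96$. The same holds for the original agent, since it either agrees with the copy or has already made $nJ$ errors.

At each error, the teacher's unseen coin makes the trace valid with conditional probability $1/2$. By Hoeffding's inequality, there are at least $nJ/128$ valid traces with probability at least $1/96-e^{-nJ/256}$. This exceeds $1/100$ for small $\epsilon$. By averaging, the bound holds for some fixed model and teacher. □

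For small constant $\delta$, this matches Theorem 3(b). Taking $K\ge n/\epsilon$ gives a lower bound of $\Omega(db/\epsilon^2)$, which matches Theorem 1(a) at $H=1$, including the factor $b$.

## 5. Related Work and Conclusions

The protocol and the count of valid traces are due to Walsh et al. (2010). Walsh et al. (2011) added autonomous exploration, while still relying on learners that predict the model. Ross & Bagnell (2012) and Vemula et al. (2023) train on a mixture of the agent's data and data from a reference distribution. Their guarantees also cover misspecified classes and other comparison policies, which ours do not. Lemma 1 is a form of the decomposition of Vemula et al. Fitting expected values in place of distributions was proposed by Farahmand et al. (2017) and developed by Ayoub et al. (2020) and Dann et al. (2026).

Rates of order $1/\epsilon$ were known under other assumptions. Foster et al. (2024) obtain one for a deterministic teacher from a known policy class. Joshi et al. (2025) obtain one for optimal demonstrations in contextual bandits with a finite reward class. Like Syed & Schapire (2007), they favor hypotheses under which the demonstrator beats the learner, and our updates share that idea. When rewards are hidden and the demonstrator is arbitrary, Chakraborty & Ma (2026) show that a learner giving one response needs order $1/\epsilon^2$ samples. Theorem 3(a) shows that observed rewards and the agent's own runs restore the fast rate, even with unknown stochastic dynamics.

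Our agents are built from established tools. The opinions and experts adapt constructions of Littlestone (1988), Ben-David et al. (2009) and Rakhlin et al. (2015). The linear weight update follows Cesa-Bianchi et al. (2007), and equation (1) is a form of defensive forecasting (Vovk et al., 2005). Known pairs are used as in R-max (Brafman & Tennenholtz, 2002). The factor $F_T$ is the Soft-Bayes update (Orseau et al., 2017), with a step size that we tie to the payoff. Biasing estimates by value goes back to Kumar & Becker (1982), and Zhang (2022) uses it for exploration.

We have shown that the wager dimension characterizes polynomial learning from traces over all tasks, and that this condition strictly contains MBP learnability for finitely described outcomes. We have also determined the worst-case trace complexity of finite classes. Two questions remain open: the best dependence on $H$ in Theorem 1, and which classes admit these bounds in polynomial time.
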